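\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\hmaj}{h_{\mathrm{maj}}}
\newcommand{\bw}{{\boldsymbol{\omega}}}

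\title{Ensembles Divide the Adversary's Capacity:\\ Trading Samples for Models in Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One robustly trained model can need far more data than an ordinary model, while a sufficiently large ensemble needs no more. We determine the trade-off between these extremes. Under distributional adversarial loss, the perturbation distributions of an example form a communication channel. Let $C$ be its Shannon capacity and $d$ the VC dimension. We show that learning to excess loss $\eps$ with an ensemble of $t\le 2^{d-1}$ hypotheses takes
\[
\frac{d}{\eps^2}\Big(1+\frac{C}{t}\Big)
\]
examples in the worst case, up to a factor $O(\log 2t)$ on the second term. The upper bound is attained by robust empirical risk minimization on $t$ random halves of the sample. The lower bound holds for every learner and every rule for combining the $t$ predictions. For classical adversaries with $k$ perturbations, the optimal realizable error from $n$ examples is $\Theta(\min\{1,d\log k/(nt)\})$ once $d$ and $(\log k)/t$ exceed polylogarithmic thresholds.

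For Gaussian smoothing with noise level $\sigma$ and attack radius $\gamma$, the capacity is at most $\gamma^2/(2\sigma^2)$ in every dimension. The sample complexity of proper learning is $\Theta(d(1+C)/\eps^2)$, and about $C\log C$ models remove the statistical cost of the adversary.
\end{abstract}

\section{Introduction and Related Work}

Robustness to test-time perturbations changes which learning rules generalize. Suppose a class has VC dimension $d$ and each example has $k$ possible perturbations. Minimizing the empirical robust loss then behaves like learning a class of dimension $d\log k$~\cite{AKM}. Without a bound on $k$, every rule that outputs a single hypothesis from the class can fail~\cite{MHS}. Recent work shows that this cost disappears for improper learners. Montasser~\cite{Mon} proved that bagging has sample complexity linear in $d$, using a number of models that can be exponential in $d$. Hanneke and Shaeiri~\cite{HS} obtained the optimal VC rates. These results describe one model and very many models. What can a learner achieve with a budget of $t$ models?

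A second question comes from randomized smoothing~\cite{CRK,Sal}, where noise is added after the adversary moves. Ahmadi, Bhandari, Blum, Dan and Jain~\cite{ABBDJ} model this by \emph{distributional adversarial loss}: the adversary selects a distribution over perturbed inputs from a family $\cU(x)$. They propose that noise leaves the adversary with fewer effective actions. They prove sample bounds with a factor $\log k$ when $\cU(x)$ has $k$ members, and approximate guarantees when it is covered by $k$ representatives. For Gaussian smoothing, their guarantee contains an additive total variation term that does not decrease with more data. What is the effective number of actions of a smoothed adversary?

We answer the two questions together. View $\cU(x)$ as a channel whose input is the adversary's choice and whose output is the point seen by the classifier. Its Shannon capacity $C$ takes the place of $\log k$, and an ensemble of $t$ models reduces it to about $C/t$.

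The reason is that one perturbed point must be shown to all the models. This point carries at most $C$ nats about their training randomness. If that randomness is independent across the models, the point carries at most $C/t$ nats about a typical one. We prove that an attack with so little information cannot find most of the places where a model has overfitted. This holds although the adversary knows the sample, the training randomness and all $t$ models.

\paragraph{Derandomization.} Ahmadi et al.\ also show that a randomized classifier can be replaced by a vote over $O(\log|\cA(x)|)$ copies with fixed seeds, where $\cA(x)$ is the set of allowed perturbations. They ask for a theorem about fixing the seeds first and training afterwards. We give such a theorem. It shows that the logarithm in their sample bound and the logarithm in their vote size are two ends of one trade-off.

\paragraph{Our Contributions.}
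\begin{itemize}
\item The average of $t$ robust empirical risk minimizers has agnostic sample complexity $O\big(\frac{d}{\eps^2}(1+\frac{C\log 2t}{t})\big)$. Thus $O((1+C)\log(2+C))$ models give the ordinary VC rate, a number independent of $d$ and $\eps$. Their majority vote has the corresponding fast rate. [Theorems~\ref{thm:fast} and~\ref{thm:agn}]
\item No way of choosing and combining $t\le2^{d-1}$ hypotheses improves the agnostic bound by more than logarithmic factors in $t$. In the realizable case our bounds match up to constants when $(\log k)/t$ is large. These results are new already for the classical robust loss. [Theorem~\ref{thm:lower}]
\item For Gaussian smoothing in $\R^p$, we determine the proper sample complexity up to universal constants, for all values of the dimension, radius and noise level. [Theorem~\ref{thm:gauss}]
\item The upper bounds allow each model to have its own random architecture, fixed before training. Against classical adversaries they give deterministic classifiers with the same expected loss. [Section~\ref{sec:derand}]
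\end{itemize}

The proofs appear in Appendix~\ref{app}. The results are statistical: they assume an oracle for robust empirical risk minimization and make no claim about its running time.

\paragraph{Further related work.} The closest work is~\cite{Mon}. It analyzes the vote over all bootstrap samples by a leave-one-out argument, in which the attack on each example can be held fixed. It then approximates this vote by finitely many members. We use the same leave-one-out starting point. However, approximating a vote to accuracy $\eps$ at $k$ points by a union bound takes order $(\log k)/\eps^2$ members, and order $\log k$ even for constant accuracy. Our ensembles can be much smaller, so the attack must be allowed to depend on their members. The oracle lower bound in~\cite{Mon} uses points on which a small set of hypotheses err together, extending~\cite{MHS}. Our lower bound uses this device too, and adds a sparse code that keeps the VC dimension small.

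Superadditivity of mutual information over independent inputs is a standard tool in communication complexity~\cite{BJKS}, and has been applied to individual training examples in generalization theory~\cite{BZV}. We apply it to the members of an ensemble. Covering a VC class under a dominating measure, and truncating likelihood ratios under a divergence constraint, appear in smoothed online learning~\cite{HRS,BP}. Ensembles are known to improve randomized smoothing empirically, which has been explained through variance reduction~\cite{HMFV}. Other relaxations of the robust loss include tolerance~\cite{APU} and probabilistic robustness~\cite{RCPH,RST}.

\section{Learning Against an Adversary of Bounded Capacity}

\subsection{Problem Setup}

\paragraph{Loss Function.} Examples $(x,y)$ come from a distribution $\cD$ on $\cX\times\{\pm1\}$. Each $x$ has a nonempty, possibly infinite family $\cU(x)$ of probability measures on a space $\cZ$ of perturbed inputs. We represent a randomized classifier by its mean prediction $f:\cZ\to[-1,1]$. Following~\cite{ABBDJ}, define
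\[
\ell(f;x,y)=\sup_{u\in\cU(x)}\E_{z\sim u}\Big[\frac{1-yf(z)}{2}\Big],
\qquad
\DR_\cD(f)=\E_{(x,y)\sim\cD}\,\ell(f;x,y).
\]
We write $\DR_S$ for the average loss on a sample $S$. When $\cU(x)$ consists of point masses and $f$ takes values $\pm1$, this is the classical robust loss.

Throughout, $\cH\subseteq\{\pm1\}^{\cZ}$ has VC dimension at most $d$, where $d\ge1$, and $\OPT=\inf_{h\in\cH}\DR_\cD(h)$. Logarithms are natural unless a base is shown. The letter $c$ denotes a positive universal constant that may change between occurrences. We make the usual assumption that the classifiers, suprema and learning rules involved are measurable.

\begin{definition}[Capacity]
The adversary $\cU$ has \emph{capacity at most $C$} if for every $x$ there is a probability measure $\nu_x$ with $\KL(u\|\nu_x)\le C$ for all $u\in\cU(x)$.
\end{definition}

For a fixed $x$, the least such $C$ is the Shannon capacity of the channel $u\mapsto z\sim u$~\cite{Kem}. Our proofs use only the definition above. Call $\cU$ \emph{$k$-dominated} if there are probability measures $\nu_x$ with $u\le k\nu_x$ for all $u\in\cU(x)$. Such an adversary has capacity at most $\log k$. This covers families of size $k$, and families whose densities lie below the maximum of $k$ representative densities (Model II of~\cite{ABBDJ}). In both cases $\nu_x$ is the average of the $k$ distributions.

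\begin{definition}[$t$-vote]
A \emph{$t$-vote} over $\cH$ is a classifier $z\mapsto F(h_1(z),\dots,h_t(z))$, where $h_1,\dots,h_t\in\cH$ and $F:\{\pm1\}^t\to[-1,1]$ is arbitrary.
\end{definition}

\subsection{Learning Algorithm}

We use an oracle that maps a finite multiset of examples to a hypothesis in $\cH$ minimizing the total loss $\ell$ on them. Ties are broken by any fixed rule. Given a sample $S$ of size $n$, the algorithm does the following independently for $j=1,\dots,t$.
\begin{enumerate}
\item Keep each example of $S$ independently with probability $1/2$.
\item Let $h_j$ be the oracle's output on the examples kept.
\end{enumerate}
We consider two outputs. The average $\bar h=\frac1t\sum_j h_j$ predicts with a uniformly random member. The majority vote $\hmaj$ is deterministic, with ties broken arbitrarily. The algorithm does not use $C$ or the measures $\nu_x$. Expectations below are over $S\sim\cD^n$ and the algorithm's coins.

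An oracle that minimizes the average loss only to within $\zeta$ changes $\OPT$ to $\OPT+\zeta$ in our bounds. The sampled oracle of~\cite{ABBDJ}, which sees $m$ draws from each of $k$ distributions, is also covered. Regard the draws as part of the instance, and their $k$ empirical distributions as its perturbation family. By Jensen's inequality and Hoeffding's maximal inequality, this raises the population loss of any fixed classifier by an amount between $0$ and $\sqrt{(\log k)/(2m)}$. A loss of zero stays zero.

\subsection{Realizable and Low-Noise Learning}

\begin{theorem}[Fast rate]\label{thm:fast}
If $\cU$ has capacity at most $C$, then for all $\cD$, $n\ge2$ and $t\ge1$,
\[
\E\,\DR_\cD(\hmaj)\le 3\,\OPT+c\,\frac{d\log n}{n}\Big(1+\frac Ct\Big).
\]
If $\cU$ is $k$-dominated, then
\[
\E\,\DR_\cD(\hmaj)\le 3\,\OPT+c\,\frac dn\Big(\log n+\frac{\log k}{t}\Big).
\]
\end{theorem}

The following lemma explains the division by $t$. In it, $\omega_j$ is the training randomness of member $j$, and $u_\bw$ is the attack chosen after seeing all the members. The measure $v_\omega$ describes this attack as experienced by one member whose randomness is $\omega$.

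\begin{lemma}[Splitting the capacity]\label{lem:split}
Let $\cU$ have capacity at most $C$ and fix $x$. Let $\bw=(\omega_1,\dots,\omega_t)$ be independent draws from a finitely supported distribution $P$. Assign any $u_\bw\in\cU(x)$ to each tuple, and put
\[
\pi=\E\,u_\bw,\qquad v_\omega=\frac1t\sum_{j=1}^t\E[u_\bw\mid\omega_j=\omega].
\]
Then $\E_{\omega\sim P}\,\KL(v_\omega\|\pi)\le C/t$.
\end{lemma}

To use this information bound, we split $v_\omega$ according to the size of its likelihood ratio with respect to $\pi$. Against the part where the ratio is at most $e^J$, the class behaves as though its dimension were $dJ$. To defeat a majority, the adversary must attack half of the members at once, so it cannot make the ratio large for most of those it attacks. The proof of Theorem~\ref{thm:fast} makes this precise through an exponential-moment form of the lemma.

\subsection{Agnostic Learning}

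Our main upper bound competes with $\OPT$ itself and has no logarithm in $n$.

\begin{theorem}[Agnostic rate]\label{thm:agn}
If $\cU$ has capacity at most $C$, then for all $\cD$, $n\ge1$ and $t\ge1$,
\[
\E\,\DR_\cD(\bar h)\le\OPT+c\,\sqrt{\frac dn\Big(1+\frac{C\log 2t}{t}\Big)}.
\]
\end{theorem}

Against an average, the adversary may concentrate on a few members and spend more information on each. We therefore decompose the loss into layers, one for each dyadic value of $J$. A layer with larger $J$ is a richer function class, but Lemma~\ref{lem:split} allows the attack to place less mass on it. A localized deviation bound balances these two effects. The factor $\log 2t$ counts the layers between $J=C/t$ and $J=C$.

The same proof gives high-probability statements.

\begin{corollary}[PAC bounds]\label{cor:pac}
Let $\cU$ have capacity at most $C$, and let $\eps,\delta\in(0,1/2)$.
\begin{enumerate}
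\item[(a)] With $O\big((d(1+C)+\log(1/\delta))/\eps^2\big)$ examples, with probability at least $1-\delta$, all $h\in\cH$ satisfy $|\DR_\cD(h)-\DR_S(h)|\le\eps$.
\item[(b)] For every $t$, some learner uses
\[
O\Big(\frac1{\eps^2}\Big[d\Big(1+\frac{C\log 2t}{t}\Big)+\log\frac1{\eps\delta}\Big]\Big)
\]
examples and outputs an average of $t$ members of $\cH$ whose loss is at most $\OPT+\eps$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}

The lower bound applies to any adversary that can transmit messages reliably at many separate locations.

\begin{definition}[Rich adversary]
The adversary $\cU$ is \emph{$(M,\eta)$-rich} if, for every $\zeta>0$, there are arbitrarily large finite sets of instances $x$ with pairwise disjoint regions $Z_x\subseteq\cZ$ such that:
\begin{enumerate}
\item $u(Z_x)\ge1-\zeta$ for all $u\in\cU(x)$;
\item there are $u_{x,1},\dots,u_{x,M}\in\cU(x)$ and disjoint sets $D_{x,1},\dots,D_{x,M}\subseteq Z_x$ with $u_{x,a}(D_{x,a})\ge1-\eta$ for every $a$.
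\end{enumerate}
\end{definition}

The \emph{$k$-point adversary} has $\cX=\mathbb N$ and $\cZ=\mathbb N\times[k]$, and may move $x$ to any point $(x,a)$. It has capacity $\log k$ and is $(k,0)$-rich, even with $\zeta=0$.

\begin{theorem}[Lower bound for all $t$-votes]\label{thm:lower}
Let $\cU$ be $(M,\eta)$-rich, let $n\ge1$ and $1\le t\le2^{d-1}$, and set
\[
\Gamma=\min\Big\{1,\ \frac dn\Big(1+\frac{\log M}{t\log 2t}\Big)\Big\}.
\]
There is a class $\cH$ of VC dimension at most $d$ with the following property. For every possibly randomized learner that outputs a $t$-vote $f$ over $\cH$ from $n$ examples, some $\cD$ satisfies
\[
\E\,\DR_\cD(f)-\OPT\ge c\sqrt\Gamma-\eta.
\]
For the $k$-point adversary, with $M=k$, some $\cD$ with $\OPT=0$ satisfies $\E\,\DR_\cD(f)\ge c\,\Gamma$.

Moreover, there is a universal constant $c_0$ such that, if $d\ge c_0\log 2t$ and $\log M\ge c_0\,t\log^2 2t$, both conclusions hold with $\Gamma=\min\{1,d\log M/(nt)\}$.
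\end{theorem}

Together with Theorem~\ref{thm:fast}, this determines the optimal worst-case realizable error of a $t$-vote against $k$ perturbations. Whenever $d\ge c_0\log2t$ and $\log k\ge c_0t(\log n+\log^22t)$, it is
\[
\Theta\Big(\min\Big\{1,\ \frac{d\log k}{nt}\Big\}\Big).
\]
In this range, multiplying the number of models by a factor is worth as much as multiplying the amount of data by that factor, up to constants. Some restriction of the form $t\le2^{O(d)}$ is necessary, because larger votes achieve a realizable rate independent of $k$~\cite{Mon}.

In the construction, a hypothesis is a string over an alphabet of size about $M^{1/t}$. One message can therefore name a symbol of each of the $t$ members. Using all strings would cost a factor $\log 2t$ in the VC dimension. The last part of the theorem avoids this by using only the cliques of a sparse random graph.

\subsection{Connection to Randomized Smoothing}

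Let $\cX=\cZ=\R^p$ and $\gamma,\sigma>0$. An $\ell_2$ attack followed by Gaussian smoothing corresponds to
\[
\cU(x)=\{\cN(x',\sigma^2I):\|x'-x\|_2\le\gamma\}.
\]
Let $n_t(\eps)$ be the smallest sample size at which every class of VC dimension at most $d$ has a learner that outputs a $t$-vote with expected excess loss at most $\eps$ for every $\cD$. Define $n_{\rm prop}(\eps)$ in the same way for learners that output a member of the class.

\begin{theorem}[Gaussian smoothing]\label{thm:gauss}
This adversary has capacity at most
\[
C=\frac p2\log\Big(1+\frac{\gamma^2}{p\sigma^2}\Big)\le\frac{\gamma^2}{2\sigma^2},
\]
and is $(\lceil e^{C/8}\rceil,e^{-C/8})$-rich. For all $\eps$ below a universal constant,
\[
n_{\rm prop}(\eps)=\Theta\Big(\frac{d(1+C)}{\eps^2}\Big),
\qquad
n_t(\eps)=O\Big(\frac d{\eps^2}\Big(1+\frac{C\log2t}{t}\Big)\Big).
\]
If also $\eps\ge e^{-C/8}$ and $t\le2^{d-1}$, then $n_t(\eps)=\Omega\big(\frac d{\eps^2}(1+\frac{C}{t\log2t})\big)$.
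\end{theorem}

Thus the statistical price of robustly training one smoothed model is given by Shannon's formula for the Gaussian channel. Unlike the smoothing bound of~\cite{ABBDJ}, the excess loss tends to zero for every ratio $\gamma/\sigma$. The training objectives differ: theirs uses only the Gaussian centered at each clean example, while ours takes the worst shift, as in adversarial training of smoothed classifiers~\cite{Sal}.

\section{Derandomization}\label{sec:derand}

Suppose the adversary chooses $x'\in\cA(x)$ and the defender adds noise according to a kernel $Q$, so that $\cU(x)=\{Q(x'):x'\in\cA(x)\}$. For $f:\cZ\to[-1,1]$ and $\tau\in[-1,1]$, let $G_{f,\tau}(x')=+1$ if $\E_{z\sim Q(x')}f(z)>\tau$, and $-1$ otherwise. If $\tau$ is uniform on $[-1,1]$, then
\begin{equation}\label{eq:threshold}
\E_\tau\Pr_{(x,y)\sim\cD}\big[\exists x'\in\cA(x):G_{f,\tau}(x')\ne y\big]=\DR_\cD(f).
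\end{equation}
Our bounds therefore control the classical robust error of a deterministic classifier, once $\tau$ is drawn and fixed. With Gaussian noise this is a smoothed classifier. With no noise, $G_{\bar h,\tau}$ is a threshold vote of the $t$ members.

Now let the models have an internal seed $R$, such as a layer of random filters, drawn from a finitely supported distribution. We first consider fixing seeds after training. Here capacity replaces the term $\log|\cA(x)|$ in the derandomization bound of~\cite{ABBDJ}.

\begin{proposition}[Fixing seeds after training]\label{prop:after}
Let $h(z,R)\in\{\pm1\}$ have mean $f(z)=\E_Rh(z,R)$, and let $f_t=\frac1t\sum_jh(\cdot,R_j)$ for independent seeds $R_j$. If $\cU$ has capacity at most $C$, then $\E\,\DR_\cD(f_t)\le\DR_\cD(f)+\sqrt{C/(2t)}$.
\end{proposition}

The extra term here does not decrease with more data. When the seeds are fixed before training, the term involving $C/t$ does.

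\begin{theorem}[Fixing seeds before training]\label{thm:before}
Suppose each seed $R$ determines a class $\cH_R$ of VC dimension at most $d$. Draw $R_1,\dots,R_t$ independently, and train member $j$ in $\cH_{R_j}$ on its random half of the sample. Then Theorems~\ref{thm:fast} and~\ref{thm:agn} hold with
\[
\OPT=\E_R\inf_{h\in\cH_R}\DR_\cD(h).
\]
In particular, with no noise and $|\cA(x)|\le k$, the threshold vote $G_{\bar h,\tau}$ has expected robust error at most
\[
\OPT+c\,\sqrt{\frac dn\Big(1+\frac{\log k\cdot\log2t}{t}\Big)}.
\]
\end{theorem}

The benchmarks in these two statements are not comparable in general. In the first, the seed is hidden from the adversary. In the second it is public, but the hypothesis may be fitted to it.

\paragraph{Conclusion.} The statistical cost of an adversary is controlled by the capacity of its channel, and can be paid with examples or with models. Three gaps remain. Our agnostic bounds differ by a factor $\log2t$ when $C/t$ and $d$ are large, and by at most $\log^22t$ for all $t\le 2^{d-1}$. The Gaussian lower bound for general $t$-votes is proved only for $\eps\ge e^{-C/8}$. Finally, our analysis needs the members to train on different random subsamples. We do not know when random architectures alone, as in the experiments of~\cite{ABBDJ}, have the same effect.

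\appendix
\section{Missing Proofs}\label{app}

We use the following consequence of Haussler's packing theorem~\cite{Hau}. For every probability measure $\lambda$ and every $\alpha\in(0,1]$, a class of VC dimension at most $d$ contains an $\alpha$-cover of size at most $(30/\alpha)^d$ in the distance $\lambda(h\ne h')$. We also use symmetrization, Dudley's entropy integral, standard concentration inequalities, and the variational inequality $\int\phi\,du\le\KL(u\|\nu)+\log\int e^\phi d\nu$ for bounded $\phi$; see~\cite{BLM}.

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Draw $\bw$ and then $z\sim u_\bw$. The law of $z$ is $\pi$, and
\[
I(\bw;z)=\E\,\KL(u_\bw\|\nu_x)-\KL(\pi\|\nu_x)\le C.
\]
By independence and subadditivity of conditional entropy,
\[
I(\bw;z)=H(\bw)-H(\bw\mid z)\ge\sum_j\big(H(\omega_j)-H(\omega_j\mid z)\big)=\sum_jI(\omega_j;z).
\]
Now $I(\omega_j;z)=\E_\omega\KL(\E[u_\bw\mid\omega_j=\omega]\,\|\,\pi)$. Convexity of $\KL$ gives $\E_\omega\KL(v_\omega\|\pi)\le\frac1t\sum_jI(\omega_j;z)\le C/t$.
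\end{proof}

\subsection{Tools for the Upper Bounds}\label{app:tools}

We work in the generality of Theorem~\ref{thm:before}. A constant seed gives the original algorithm.

\paragraph{Leaving one example out.} Put $N=n+1$ and fix $T=((x_i,y_i))_{i\le N}$. Let $\omega=(R,\xi)$, where $\xi$ is uniform on $\{\pm1\}^N$ and independent of $R$. Let $h_\omega\in\cH_R$ be the oracle's output on the examples with $\xi_i=-1$. Let $P_i$ be the law of $\omega$ given $\xi_i=+1$.

Running the algorithm on $T$ without its $i$th example produces $h_{\omega_1},\dots,h_{\omega_t}$ with $\bw\sim P_i^t$. Let $f_\bw$ denote the output, either the average or the majority. The expected population loss of the algorithm is $\E_{T\sim\cD^N}L(T)$, where
\[
L(T)=\frac1N\sum_i\E_{\bw\sim P_i^t}\,\ell(f_\bw;x_i,y_i).
\]
There are finitely many pairs $(i,\bw)$. To bound $L(T)$, it therefore suffices to replace the supremum in each loss by an arbitrary attack $u_{i,\bw}\in\cU(x_i)$ and prove a bound that does not depend on the attacks. Fix such attacks, and continue to write $L(T)$ for the resulting quantity. Define $\pi_i$ and $v_{i,\omega}$ as in Lemma~\ref{lem:split}, with $P=P_i$.

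Write $A_i(h)=\{z:h(z)\ne y_i\}$ and $\ell_i(h)=\ell(h;x_i,y_i)$. Dropping the index $i$ from such a quantity gives a vector in $\R^N$. For $f\in\R^N$, put
\[
f^+=\frac2N\sum_{i:\xi_i=+1}f_i,\qquad f^-=\frac2N\sum_{i:\xi_i=-1}f_i.
\]
If $f$ depends on $\omega$, then $\E f^+=\frac1N\sum_i\E_{P_i}f_i$. By the definition of the oracle, $\ell(h_\omega)^-\le\ell(h)^-$ for every $h\in\cH_R$. Hence
\begin{equation}\label{eq:train}
\E_\omega\,\ell(h_\omega)^-\le\E_R\inf_{h\in\cH_R}\DR_T(h),
\end{equation}
and the right side has expectation at most $\OPT$ over $T$.

\paragraph{Layers of the loss.} Fix $J_0\ge2$ and let $J_l=2^lJ_0$ for $l\ge0$. For probability measures $v$ and $\pi$, let $\tail_l(v,\pi)$ be the total mass of $(v-e^{J_l}\pi)_+$. Then
\begin{equation}\label{eq:tail}
\sum_{l\ge0}J_l\,\tail_l(v,\pi)\le4\,\KL(v\|\pi).
\end{equation}
To see this, assume $v\ll\pi$ and put $\rho=dv/d\pi$. Pointwise,
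\[
\sum_lJ_l(\rho-e^{J_l})_+\le2\rho\log\rho\cdot\mathbf 1[\log\rho>2]\le4(\rho\log\rho-\rho+1).
\]
Integrating against $\pi$ gives~\eqref{eq:tail}.

Let $V_i$ be the set of finite mixtures of members of $\cU(x_i)$. It contains every $v_{i,\omega}$. With $\lambda_i=\pi_i+\nu_{x_i}$, define
\[
g_{i,l}(h)=\sup_{v\in V_i}\,(v\wedge e^{J_l}\lambda_i)(A_i(h)),\qquad\Delta_{i,l}=g_{i,l+1}-g_{i,l},
\]
where $\wedge$ takes the pointwise minimum of densities. Use the normalized norms $\|f\|_1=\frac1N\sum_i|f_i|$ and $\|f\|_2^2=\frac1N\sum_if_i^2$. Call $\cF\subseteq\R^N$ \emph{$J$-small} if, for every $\alpha\in(0,1]$, it contains an $\alpha$-cover in $\|\cdot\|_1$ of size at most $(e^{5J}/\alpha)^d$.

\begin{lemma}\label{lem:layers}
Let $b_l=\min\{1,4C/J_l\}$.
\begin{enumerate}
\item[(a)] $0\le\Delta_{i,l}\le b_l$ and $\ell_i=g_{i,0}+\sum_{l\ge0}\Delta_{i,l}$.
\item[(b)] Suppose $w\le\ell_i(h)$ and $w\le g_{i,l}(h)+a_l$ for all $l$, where $a_l\ge0$. Then
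\[
w\le g_{i,0}(h)+\sum_l\min\{\Delta_{i,l}(h),a_l\}.
\]
\item[(c)] For each $R$, the set $\{g_0(h):h\in\cH_R\}$ is $J_0$-small and $\{\Delta_l(h):h\in\cH_R\}$ is $J_l$-small. Taking entrywise minima with a constant preserves these properties.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence $g_{i,l}$ is nondecreasing in $l$ and at most $\ell_i$. By convexity, $\KL(v\|\nu_{x_i})\le C$ for all $v\in V_i$. Thus~\eqref{eq:tail} gives $\ell_i-g_{i,l}\le\sup_{v\in V_i}\tail_l(v,\nu_{x_i})\le b_l$, which tends to zero.

(b) If $a_l\ge\Delta_{i,l}(h)$ for all $l$, the right side is $\ell_i(h)$. Otherwise, at the first $l$ with $a_l<\Delta_{i,l}(h)$, the right side is at least $g_{i,l}(h)+a_l$.

(c) We have $|g_{i,l}(h)-g_{i,l}(h')|\le e^{J_l}\lambda_i(h\ne h')$. For the probability measure $\bar\lambda=\frac1{2N}\sum_i\lambda_i$, it follows that
\[
\|\Delta_l(h)-\Delta_l(h')\|_1\le4e^{2J_l}\bar\lambda(h\ne h').
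\]
The same bound with $l=0$ holds for $g_0$. Haussler's theorem gives covers of size $(120e^{2J_l}/\alpha)^d\le(e^{5J_l}/\alpha)^d$. Taking minima with a constant does not increase distances.
\end{proof}

The next lemma is a localization bound in the style of offset Rademacher complexity~\cite{LRS}.

\begin{lemma}\label{lem:dev}
Let $\cF\subseteq[0,b]^N$ be $J$-small, where $J\ge2$. The set $\cF$ may depend on $R$. Put $\kappa=bdJ/N$ and let $\mu\in[e^{-J},1]$.
\begin{enumerate}
\item[(a)] For every $s\in(0,1]$,
\[
\E\sup_{f\in\cF}\big[(1-s)f^+-(1+s)f^-\big]\le c\,(\kappa/s+s\mu).
\]
\item[(b)] If $f\in\cF$ and $m\ge0$ depend arbitrarily on $\omega$, and $\E m\le\mu$, then
\[
\E\big[\min\{m,f^+\}-f^-\big]\le c\sqrt{\kappa\mu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The case $b=0$ is trivial, so assume $b>0$.

(a) Condition on $R$. Let $\cF^\circ\subseteq\cF$ be a $\mu$-cover with $\log|\cF^\circ|\le6dJ$, and let $f^\circ$ be a nearest member to $f$. Then
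\[
\frac{(1-s)f^+-(1+s)f^-}{2}=\frac1N\sum_i(\xi_i-s)f_i
\le\frac1N\sum_i(\xi_i-s)f_i^\circ+s\mu+\frac1N\sum_i\xi_i(f_i-f_i^\circ).
\]
For $a\in[0,b]$ and $q=2s/b$, we have $\E e^{q(\xi_i-s)a}\le e^{q^2a^2/2-qsa}\le1$. By Jensen's inequality, the expected maximum of the first term over $\cF^\circ$ is at most $\log|\cF^\circ|/(qN)\le3\kappa/s$.

The residuals $f-f^\circ$ have $\|\cdot\|_2$ at most $\sqrt{b\mu}$. For $\alpha\in(0,1]$, subtract each member of $\cF^\circ$ from each member of an $\alpha^2\mu$-cover of $\cF$. The resulting vectors cover the residuals in $\|\cdot\|_2$ at radius $\alpha\sqrt{b\mu}$. The logarithm of their number is at most $12dJ+2d\log(1/\alpha)$. Dudley's integral bounds the expected supremum of the last term by
\[
c\sqrt{\frac{b\mu}{N}}\int_0^1\sqrt{12dJ+2d\log(1/\alpha)}\,d\alpha\le c\sqrt{\kappa\mu}\le c\,(\kappa/s+s\mu).
\]

(b) If $\kappa\ge\mu$, the left side is at most $\mu\le\sqrt{\kappa\mu}$. Otherwise take $s=\sqrt{\kappa/\mu}$. A minimum is at most any convex combination, so
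\[
\min\{m,f^+\}-f^-\le\frac{2sm+(1-s)f^+-(1+s)f^-}{1+s}.
\]
Take expectations and apply (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
Fix $i$ and omit it from the notation for now. Since $\E_\omega v_\omega=\pi$, we can choose densities $\rho_\omega=dv_\omega/d\pi$ with $\E_\omega\rho_\omega(z)\le1$ for every $z$. Put
\[
\iota_\omega(z)=\log\max\{1,\rho_\omega(z)\},\qquad
\Psi_\bw(z)=\sum_{j=1}^t\iota_{\omega_j}(z)-t\log2-\log N.
\]
For every $z$ we have $\E_\omega e^{\iota_\omega(z)}\le2$. Independence of the members gives
\begin{equation}\label{eq:mgf}
\E_\bw\int e^{\Psi_\bw}\,d\nu_x\le\frac1N.
\end{equation}
Let $B_\bw$ be the set of points where at least $t/2$ members err, and let $Y=u_\bw(B_\bw)$. The loss of the majority under the attack is at most $Y$.

\paragraph{Passing to one member.} Call $\bw$ typical if $\int e^{\Psi_\bw}d\nu_x\le1$. By~\eqref{eq:mgf}, this fails with probability at most $1/N$. For a typical tuple, the variational inequality gives
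\[
\int(\Psi_\bw)_+\,du_\bw\le C+\log2\le C+1.
\]
For typical tuples with $Y>0$, let $B'_\bw=\{z\in B_\bw:\Psi_\bw(z)\le20(C+1)/Y\}$. Markov's inequality gives $u_\bw(B'_\bw)\ge0.95\,Y$. For the other tuples let $B'_\bw$ be empty.

At a point $z\in B'_\bw$, the average of the nonnegative numbers $\iota_{\omega_j}(z)$ is at most $J(Y)/20$, where
\[
J(Y)=20\log2N+\frac{400(C+1)}{tY}.
\]
At most $t/20$ of them exceed $J(Y)$. Thus at least $0.45\,t$ members both err at $z$ and satisfy $\iota_{\omega_j}(z)\le J(Y)$.

Draw $\bw$, then $z\sim u_\bw$, and an independent uniform $j\in[t]$. Set $\omega=\omega_j$, so that $z\sim v_\omega$ given $\omega$. Let $\cE$ be the event that $z\in B'_\bw\cap A(h_\omega)$ and $\iota_\omega(z)\le J(Y)$. We have shown that
\begin{equation}\label{eq:one}
\Pr[\cE]\ge0.45\cdot0.95\,(\E Y-1/N).
\end{equation}

\paragraph{Bounding the event by layers.} Take $J_0=40\log2N$ and $a_l=800(C+1)/(tJ_l)$. If $Y\ge a_l$, then $J(Y)\le J_l$. Consequently
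\[
\Pr[\cE,\ Y\ge a_l\mid\omega]\le v_\omega\big(A(h_\omega)\cap\{\rho_\omega\le e^{J_l}\}\big)\le g_l(h_\omega).
\]
Given $\bw$ and $j$, the probability of $\cE$ is at most $Y$. Hence $\Pr[\cE,\ Y<a_l\mid\omega]\le a_l$. Also $\Pr[\cE\mid\omega]\le v_\omega(A(h_\omega))\le\ell(h_\omega)$. Restoring the index $i$ and using Lemma~\ref{lem:layers}(b), we obtain
\[
\frac1N\sum_i\Pr[\cE_i]\le\E\,g_0(h_\omega)^++\sum_{l\ge0}\E\big(\min\{\Delta_l(h_\omega),a_l\}\big)^+.
\]

Apply Lemma~\ref{lem:dev}(a) with $s=1/10$ and $\mu=e^{-J}$ to the first term and to each term with $l<\lceil\log_2N\rceil$. In each case it gives $\E f^+\le\frac{11}9\E f^-+c(\kappa+e^{-J})$. For the first term $\kappa=dJ_0/N$. For each of the others $\kappa=a_ldJ_l/N=800d(C+1)/(tN)$. The terms $f^-$ sum to at most $\ell(h_\omega)^-$, and the terms $e^{-J}$ sum to $O(1/N)$. The remaining layers contribute at most $\sum_{l\ge\log_2N}a_l\le c(C+1)/(tN)$. Therefore
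\[
\frac1N\sum_i\Pr[\cE_i]\le\frac{11}9\,\E\,\ell(h_\omega)^-+c\,\frac{d\log N}{N}\Big(1+\frac Ct\Big).
\]
Since $(11/9)/(0.45\cdot0.95)<3$, combining this with~\eqref{eq:one} and~\eqref{eq:train} proves the first bound.

\paragraph{Dominated adversaries.} If $u\le k\nu_x$ for all $u\in\cU(x)$, then $u_\bw(\Psi_\bw>\log k)\le\int e^{\Psi_\bw}d\nu_x$. For every tuple, now take $B'_\bw=B_\bw\cap\{\Psi_\bw\le\log k\}$. By~\eqref{eq:mgf}, $\E\,u_\bw(B'_\bw)\ge\E Y-1/N$. Replace $J(Y)$ in the definition of $\cE$ by
\[
J_0=20\Big(\log2N+\frac{\log k}t\Big).
\]
Then~\eqref{eq:one} still holds, and $\Pr[\cE\mid\omega]\le g_0(h_\omega)$. A single application of Lemma~\ref{lem:dev}(a) gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agn}}
\begin{proof}
Take $J_0=2+C/t$. For a fixed attack the loss of an average is the average of the losses, so
\[
L(T)=\frac1N\sum_i\E_{\omega\sim P_i}\,v_{i,\omega}(A_i(h_\omega)).
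\]
The number $v_{i,\omega}(A_i(h_\omega))$ is at most $\ell_i(h_\omega)$. Since $\lambda_i\ge\pi_i$, it is also at most $g_{i,l}(h_\omega)+\tail_l(v_{i,\omega},\pi_i)$ for every $l$. Define
\[
m_l=\frac2N\sum_{i:\xi_i=+1}\tail_l(v_{i,\omega},\pi_i),\qquad\mu_l=\E\,m_l\le1.
\]
Inequality~\eqref{eq:tail} and Lemma~\ref{lem:split} give
\begin{equation}\label{eq:budget}
\sum_lJ_l\mu_l\le\frac{4C}t.
\end{equation}
Apply Lemma~\ref{lem:layers}(b), and bound a sum of minima by the minimum of the sums. Subtracting the decomposition in Lemma~\ref{lem:layers}(a) yields
\[
L(T)-\E\,\ell(h_\omega)^-\le\E\big[g_0(h_\omega)^+-g_0(h_\omega)^-\big]
+\sum_l\E\big[\min\{m_l,\Delta_l(h_\omega)^+\}-\Delta_l(h_\omega)^-\big].
\]

We bound each term by Lemma~\ref{lem:dev}(b). For the first, take $m=g_0(h_\omega)^+$ and $b=\mu=1$. For layer $l$, take $b=b_l$ and $\mu=\max\{\mu_l,e^{-J_l}\}$. The right side is at most
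\[
c\sqrt{\frac dN}\Big(\sqrt{J_0}+\sum_l\sqrt{b_lJ_l\mu_l}+\sum_l\sqrt{J_le^{-J_l}}\Big).
\]
The last sum is $O(1)$. Since $b_l\le\min\{1,4t\,2^{-l}\}$, we have $\sum_lb_l\le c\log2t$. By Cauchy--Schwarz and~\eqref{eq:budget}, the middle sum is at most $c\sqrt{C\log(2t)/t}$. With~\eqref{eq:train}, this shows that every $T$ satisfies
\begin{equation}\label{eq:loo}
L(T)\le\E_R\inf_{h\in\cH_R}\DR_T(h)+\eps_n,\qquad
\eps_n=c\sqrt{\frac dn\Big(1+\frac{C\log2t}t\Big)}.
\end{equation}
Taking the expectation over $T$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pac}}
\begin{proof}
(a) Use the layers on a sample of size $N$, with $\pi_i=\nu_{x_i}$ and $J_0=2+C$. Lemma~\ref{lem:layers} does not depend on how the probability measures $\pi_i$ were chosen. For any choice of $h$ as a function of $\xi$, we have $\E\,\Delta_l(h)^+\le b_l\le4\cdot2^{-l}$. Apply Lemma~\ref{lem:dev}(b) with $m=f^+$ to $g_0$ and to each layer. This gives
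\[
\E_\xi\sup_h\big[\ell(h)^+-\ell(h)^-\big]\le c\sqrt{\frac dN}\Big(\sqrt{J_0}+\sum_lb_l\sqrt{J_l}+1\Big)\le c\sqrt{\frac{d(1+C)}N}.
\]
The left side is twice the empirical Rademacher complexity of the loss class. Symmetrization and McDiarmid's inequality, applied to both signs of the deviation, prove (a).

(b) We use the forward and backward martingale argument of~\cite{ACSZ}, followed by validation. Take $2n$ training examples and $n$ validation examples. Fix $h^*\in\cH$ with $\DR_\cD(h^*)\le\OPT+\eps$. For $n\le s<2n$, let $\bar h_s$ be the algorithm's output on the first $s$ examples, and put
\[
X_s=\E_{\rm coins}\,\ell(\bar h_s;x_{s+1},y_{s+1})-\ell(h^*;x_{s+1},y_{s+1})\in[-1,1].
\]
Given the first $s$ examples, the mean of $X_s$ is $\E_{\rm coins}\DR_\cD(\bar h_s)-\DR_\cD(h^*)$. Now condition instead on the multiset of the first $s+1$ examples and on all later examples. This determines every $X_{s'}$ with $s'>s$, and by~\eqref{eq:loo} the mean of $X_s$ is at most $\eps_n$. Azuma's inequality in each direction shows that, with probability at least $1-\delta/2$,
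\[
a:=\frac1n\sum_{s=n}^{2n-1}\E_{\rm coins}\DR_\cD(\bar h_s)\le\DR_\cD(h^*)+\eps_n+c\sqrt{\frac{\log(4/\delta)}n}.
\]
Generate $q=\lceil(2/\eps)\log(4/\delta)\rceil$ candidates, each with an independent uniform $s$ and independent coins. By Markov's inequality, each has loss at most $a+\eps$ with probability at least $\eps/(a+\eps)\ge\eps/2$. So one of them does, except with probability $\delta/4$. Output the candidate with the smallest validation loss. By Hoeffding's inequality this loses at most $c\sqrt{\log(8q/\delta)/n}$, except with probability $\delta/4$. Rescaling $\eps$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first construct the sparse code used for the last part of the theorem. Identify a string $\theta\in[K]^r$ with the set $\{(b,\theta_b):b\in[r]\}$.

\begin{lemma}\label{lem:code}
Let $r\ge1$ and $K\ge2^{24r^2}$. There is a set $\Theta_0\subseteq[K]^r$ of size at least $K^{r/2}$ such that, for every $V\subseteq[r]\times[K]$ with $|V|\le2^{6r}$, there are fewer than $2^{20r}$ distinct sets $\theta\cap V$ with $\theta\in\Theta_0$.
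\end{lemma}

\begin{proof}
Form a random graph on $[r]\times[K]$ by joining vertices with different first coordinates independently with probability $q=K^{-1/r}$. The expected number of strings that form cliques is $K^rq^{r(r-1)/2}=K^{(r+1)/2}$.

Let $v=2^{6r}$, so that $v^2q\le K^{-1/(2r)}$. The probability that some set of $w$ vertices,  with $1\le w\le v$, spans at least $6rw$ edges is at most
\[
\sum_{w\ge1}(rK)^w(v^2q)^{6rw}\le\sum_{w\ge1}K^{-w}\le\frac12.
\]
Call a graph sparse if every set of $w\le v$ vertices spans at most $6.5rw$ edges. Conditioning on a fixed string being a clique amounts to adding its edges, which adds at most $rw/2$ edges to any set of $w$ vertices. Under this conditioning, the graph is thus sparse with probability at least $1/2$. Summing over strings shows that some sparse graph has at least $K^{(r+1)/2}/2\ge K^{r/2}$ strings that are cliques. Let $\Theta_0$ consist of them.

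Every nonempty subset of $V$ has a vertex of induced degree at most $13r$. Remove such vertices one at a time, and count each nonempty clique at its first removed vertex. This shows that $V$ contains at most $1+v\,2^{13r}<2^{20r}$ cliques, including the empty one. Each set $\theta\cap V$ is one of these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\lfloor M^{1/t}\rfloor$.

\paragraph{Small $K$.} If $K<(2t)^{32}$, then $\Gamma\le\min\{1,33d/n\}$, and the ordinary lower bounds suffice. Take $d+1$ instances with disjoint regions. Let $\cH$ consist of the $2^d$ classifiers that are constant on each of the first $d$ regions and equal $+1$ elsewhere. Their losses are within $\zeta$ of the ordinary classification losses on these instances.

Fix one $u_x\in\cU(x)$ for each instance. The loss of any $f$ is at least the ordinary loss of the randomized prediction $f(z)$ with $z\sim u_x$. On $d$ shattered points and one point with a fixed label, the ordinary minimax expected excess error is at least $c\min\{1,\sqrt{d/n}\}$, and the realizable error is at least $c\min\{1,d/n\}$, also for randomized rules~\cite[Chapter~14]{DGL}. Take $\zeta$ sufficiently small, and $\zeta=0$ for the $k$-point adversary.

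From now on $K\ge(2t)^{32}$. In particular $\log K\ge(\log M)/(2t)$.

\paragraph{The class.} We will choose an integer $m$ and a set $\Theta\subseteq[K]^m$ with $|\Theta|\ge K^{m/2}$. Using richness, take one dummy instance and one instance $x=(b,y,A)$ for each $b\in[m]$, $y\in\{\pm1\}$ and $A\subseteq[K]$. We call $b$ the block of $x$. Since $K^t\le M$, we can index $K^t$ of the decoding sets of each instance by tuples $a\in[K]^t$.

For $\theta\in\Theta$, define $h_\theta$ on the region of $x=(b,y,A)$ by
\[
h_\theta(z)=\begin{cases}-y&\text{if $z\in D_{x,a}$ for a tuple $a$ with $\theta_b\in A\cap\{a_1,\dots,a_t\}$,}\\ y&\text{otherwise.}\end{cases}
\]
Set $h_\theta=+1$ everywhere else, and let $\cH=\{h_\theta:\theta\in\Theta\}$. At any point, the label depends only on whether one coordinate $\theta_b$ belongs to a particular set of at most $t$ symbols.

For the general bound, take $m=\lfloor d/\log_22t\rfloor\ge1$ and $\Theta=[K]^m$. If $s$ points in one block are shattered, then $2^{s-1}$ different symbols flip the first point, so $s\le\log_22t$. Hence the VC dimension is at most $d$.

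For the sharper bound, let $r=\lceil\log_22t\rceil$. If $c_0$ is large enough, its hypotheses imply $d\ge20r$ and $K\ge\max\{2^{24r^2},(2t)^{32}\}$. Take $g=\lfloor d/(20r)\rfloor$ groups of $r$ blocks, and let $\Theta=\Theta_0^g$, with $\Theta_0$ from Lemma~\ref{lem:code}. Then $m=gr\ge d/40$. The labels of any $20r$ points in one group are determined by the intersection of that group's string with a set of at most $20rt\le2^{6r}$ pairs. By the lemma, these points are not shattered. The VC dimension is again at most $d$.

In both cases, for the corresponding value of $\Gamma$,
\[
\Lambda:=\min\{1,(m\log K)/n\}\ge c\,\Gamma.
\]

\paragraph{The distribution.} Fix $\rho\in(0,1]$ and $\beta\in(0,1/2]$ with $\rho\beta^2=\Lambda/128$. Draw $\theta^*$ uniformly from $\Theta$. With probability $1-\rho$, an example is the dummy instance with label $+1$. Otherwise it is $(b,y,A)$ with label $y$, where $b$ and $y$ are independent and uniform. The set $A$ contains $\theta_b^*$ with probability $1/2-\beta$ and every other symbol with probability $1/2$, all independently. When $\theta_b^*\notin A$, the hypothesis $h_{\theta^*}$ is correct on the whole region. Thus
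\begin{equation}\label{eq:lbopt}
\OPT\le\rho(1/2-\beta)+\zeta.
\end{equation}

\paragraph{The loss of a vote.} Suppose the learner outputs $f=F(h_{\theta^1},\dots,h_{\theta^t})$. Say that it \emph{misses} block $b$ if $\theta_b^*\notin\{\theta_b^1,\dots,\theta_b^t\}$. Let $\phi$ be the fraction of blocks it misses.

At $x=(b,y,A)$, let the adversary send the message $a=(\theta_b^1,\dots,\theta_b^t)$. On $D_{x,a}$ the vector of predictions is $y\,s(A)$, where $s(A)_j=-1$ if $\theta_b^j\in A$ and $+1$ otherwise. The loss is therefore at least
\[
\frac{1-yF(y\,s(A))}2-\eta.
\]
If $A$ is uniform, then $s(A)$ and $-s(A)=s([K]\setminus A)$ have the same law. So $y\,s(A)$ is independent of $y$, and the displayed fraction has mean $1/2$, whatever $F$ is. In a missed block, $s(A)$ has exactly this law. In any other block, the law of $A$ is at total variation distance $\beta$ from uniform, so the mean is at least $1/2-\beta$. With~\eqref{eq:lbopt},
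\begin{equation}\label{eq:lbexcess}
\DR_\cD(f)-\OPT\ge\rho\beta\phi-\eta-\zeta.
\end{equation}

\paragraph{Many blocks are missed.} Let $\mathbb P$ be the joint law of $\theta^*$, the sample and the learner's coins. Let $\mathbb P_0$ be this law with $\beta$ replaced by $0$. Then
\[
\KL(\mathbb P\|\mathbb P_0)=n\rho\,\KL\big(\mathrm{Ber}(\tfrac12-\beta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4n\rho\beta^2\le\frac{m\log K}{32}.
\]
For a fixed output, at most $2^mt^mK^{m/4}$ strings $\theta^*$ give $\phi\le1/4$. Under $\mathbb P_0$ the output is independent of $\theta^*$, so
\[
\mathbb P_0[\phi\le1/4]\le(2t)^mK^{-m/4}\le K^{-m/8}.
\]
The data processing inequality for this event gives
\[
\mathbb P[\phi\le1/4]\le\frac{\KL(\mathbb P\|\mathbb P_0)+\log2}{(m/8)\log K}\le\frac12.
\]
Hence $\E\phi\ge1/8$. By~\eqref{eq:lbexcess}, some $\theta^*$ gives expected excess loss at least $\rho\beta/8-\eta-\zeta$.

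For the agnostic bound, take $\rho=1$, $\beta=\sqrt{\Lambda/128}$ and $\zeta\le\beta/16$. For the realizable bound, the $k$-point adversary has $\eta=\zeta=0$. Take $\beta=1/2$ and $\rho=\Lambda/32$. Then $\OPT=0$ by~\eqref{eq:lbopt}, and the expected loss is at least $\Lambda/512$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Rescale so that $\sigma=1$, and put $w=\gamma^2/p$. For $\nu_x=\cN(x,(1+w)I)$ and $\|x'-x\|_2\le\gamma$, where $\|\cdot\|_2$ is now the usual Euclidean norm,
\[
\KL(\cN(x',I)\|\nu_x)=\frac12\Big(\frac{p+\|x'-x\|_2^2}{1+w}-p+p\log(1+w)\Big)\le\frac p2\log(1+w)=C.
\]
Theorem~\ref{thm:agn} gives both upper bounds, since its output is proper when $t=1$.

For richness, take a maximal $\sqrt{2C}$-separated subset of the ball of radius $\gamma$. By a volume comparison and the inequality $\log(1+w)\le w/\sqrt{1+w}$, its size is at least
\[
\Big(\frac{\gamma^2}{2C}\Big)^{p/2}=\Big(\frac w{\log(1+w)}\Big)^{p/2}\ge(1+w)^{p/4}=e^{C/2}.
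\]
Keep $M=\lceil e^{C/8}\rceil$ of its points as shifts, and decode to the nearest one. The probability of a decoding error is at most $(M-1)\cdot\frac12e^{-C/4}\le\frac12e^{-C/8}$. Intersect the decoding sets with a ball $Z_0$ so large that each member of $\cU(0)$ puts mass at most $\min\{\zeta,\frac12e^{-C/8}\}$ outside it. Disjoint translates of this configuration prove richness. The lower bound on $n_t(\eps)$ now follows from Theorem~\ref{thm:lower}, because $\eta=e^{-C/8}\le\eps$.

For proper learners we must remove the term $\eta$. Follow the proof of Theorem~\ref{thm:lower} with $t=1$, $K=M$ and $\Theta=[K]^d$. The case of small $K$ does not involve $\eta$. In the other case $\eta<1/2$, so $\sup_{u\in\cU(x)}u(D_{x,a})>1/2$ for each decoding set. Intersect $D_{x,a}$ with a ball around $x$. The supremum is continuous in the radius of this ball, because the densities are uniformly bounded. We can therefore choose the radius to make it exactly $1/2$.

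After this change, the loss of $h_\theta$ on $(b,y,A)$ lies between $\frac12\mathbf 1[\theta_b\in A]$ and $\frac12\mathbf 1[\theta_b\in A]+\zeta$. With $\rho=1$, the excess loss of a proper output is at least $\beta\phi/2-\zeta$. The proof that $\E\phi\ge1/8$ is unchanged. Taking $\zeta=\beta/32$ gives expected excess loss at least $c\min\{1,\sqrt{d(1+C)/n}\}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:derand}}

\begin{proof}[Proof of~\eqref{eq:threshold}]
Write $m(x')=\E_{z\sim Q(x')}f(z)$. If $y=+1$, the adversary succeeds when $\tau>\inf_{x'\in\cA(x)}m(x')$ and fails when $\tau$ is below this infimum. Success has probability $\sup_{x'}(1-m(x'))/2$. If $y=-1$, it succeeds exactly when $\tau<\sup_{x'}m(x')$, which has probability $\sup_{x'}(1+m(x'))/2$. In both cases the probability is $\ell(f;x,y)$. Average over $\cD$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:after}]
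Fix $(x,y)$ and an attack for each tuple of seeds. Apply Lemma~\ref{lem:split} with $\omega=R$, and put $A_R=\{z:h(z,R)\ne y\}$. The expected loss of $f_t$ under these attacks is $\E_Rv_R(A_R)$. By Pinsker's and Jensen's inequalities, this is at most $\E_R\pi(A_R)+\sqrt{C/(2t)}$. Since $\pi$ is a mixture of members of $\cU(x)$ and does not depend on $R$, the first term is at most $\ell(f;x,y)$. Take the supremum over the attacks and average over $\cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:before}]
The setup in Appendix~\ref{app:tools} includes the seed in $\omega$, so Theorems~\ref{thm:fast} and~\ref{thm:agn} were proved in this generality. The last statement follows from~\eqref{eq:threshold} with $C=\log k$.
\end{proof}

\end{document}
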